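# STEP SIZE CONDITIONS IN THE PROXIMAL POINT ALGORITHM FOR GENERALIZED $P_0$ VARIATIONAL INEQUALITIES WITH BOUNDED SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine when step sizes $\rho_k$ fixed in advance force the proximal point iterates to approach the solution set of a continuous generalized $P_0$ variational inequality, assuming that this set is nonempty and bounded. In the plane, $\inf\rho_k>0$ is sufficient. For two blocks of which one is scalar, $\rho_k=q^k$ with $q>2$ is sufficient, whereas $\rho_k\to\infty$ is not sufficient in dimension at least three. For every other partition with at least two blocks, each sequence bounded away from zero fails on some smooth problem with a unique solution. For mappings of polynomial growth, in any dimension, it suffices that $\rho_k\to\infty$ and $\limsup k^{-1}\ln\ln\rho_k=\infty$. Among sequences tending to infinity, the last condition is also necessary for this class when there are at least three blocks. Finally, we give a planar problem for which no choice of steps makes the iterates converge to a solution, unless they start at one.

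**Keywords:** convergence; $P_0$-functions; proximal point algorithm; step sizes; variational inequalities; weakly univalent operators

**Mathematics Subject Classification (2020)** 47H05, 47J20, 47J25, 49J40

## 1. Introduction

Variational inequalities (VIs) give a common form to systems of equations, complementarity problems and Nash equilibrium problems (Facchinei & Pang, 2003). When the feasible set is a product of $m$ blocks in $\mathbb R^n$, the generalized $P_0$ property is a natural replacement for monotonicity.

The proximal point algorithm (PPA) goes back to Martinet (1970). For solvable monotone problems it converges whenever its steps $\rho_k$ are bounded away from zero (Rockafellar, 1976). Extensions to nonmonotone problems often assume a Minty or weak Minty solution (Allevi, Gnudi & Konnov, 2006; Evens et al., 2023; Brito, Lara & Yuan, 2026). No such assumption is made here. For $P_0$ complementarity problems, Facchinei and Kanzow (1999) analyzed Tikhonov regularization, Yamashita, Imai and Fukushima (2001) analyzed the PPA by means of the mountain pass theorem, and da Silva and Oliveira (2005) studied a variable metric version.

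The closest result is Theorem 3.2 of Tran, Pham and Huynh (2023). It states that for a continuous generalized $P_0$ problem with a nonempty bounded solution set $S$, the iterates $x_k$ approach $S$ if

$$\rho_k\to\infty\quad\text{and}\quad \|x_{k-1}\|/\rho_k\to0. \tag{1}$$

The second condition involves the iterates themselves. Those authors asked whether it is redundant, and whether other conditions on $\{\rho_k\}$ give the same conclusion and the convergence of $\{x_k\}$.

In this paper, we replace (1) by conditions on the steps alone, and we identify the partitions for which this can be done. The results are summarized below. Throughout the table, $S$ is nonempty and bounded, the steps are fixed in advance with $\inf\rho_k>0$, and "fails" means that some smooth problem with a unique solution has unbounded iterates.

| Partition | Sufficient for approaching $S$ | Fails |
|---|---|---|
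| $m=n=2$ | every sequence | none |
| $m=2$, $n\ge3$, one scalar block | $\limsup\,(\rho_1+\dots+\rho_{k-1})/\rho_k<1$ | every sequence with $\rho_{k+1}/\rho_k\to1$ |
| all others with $m\ge2$ | none | every sequence |

Thus the second condition in (1) is redundant exactly when $m=1$ or $n=2$, and in those cases constant steps already suffice. For arbitrary partitions we weaken that condition to a necessary and sufficient one. For mappings of polynomial growth we replace it by a condition on the steps alone, which is exact when $m\ge3$. We also show that for $m\ge2$ no step rule, adaptive or not, guarantees convergence of the whole sequence to a solution.

Section 2 contains definitions and a stability estimate. Section 3 gives the convergence theorems, followed by the constructions showing their limits. Section 4 lists some remaining questions.

## 2. Preliminaries

### 2.1. Generalized $P_0$ variational inequalities

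Let $K=\prod_{j=1}^mK^j$, where each $K^j\subset\mathbb R^{n_j}$ is nonempty, closed and convex, and $\sum n_j=n$. We call $(n_1,\dots,n_m)$ the *partition* and write $x=(x^1,\dots,x^m)$. Given $F:\mathbb R^n\to\mathbb R^n$, the problem $\mathrm{VI}(K,F)$ asks for $x\in K$ such that $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. Its solution set is denoted by $S$.

**Definition 2.1.1.** (Facchinei & Pang, 1998) $F$ is a *generalized $P_0$-function* with respect to $K$ if any two distinct points $x,y\in K$ admit an index $j$ with $x^j\ne y^j$ and $\langle x^j-y^j,F^j(x)-F^j(y)\rangle\ge0$.

For $m=1$ this is monotonicity, and for $m=n$ it is the classical $P_0$ property. We work under the following assumption.

**(A)** *$F$ is a continuous generalized $P_0$-function with respect to $K$, and $S$ is nonempty and bounded.*

### 2.2. The multifunction associated with the VI problem

Let $N_K$ be the normal cone mapping of $K$, and put $T=F+N_K$. For continuous $F$ the graph $\operatorname{gph}T$ is closed, and $S=T^{-1}(0)$. Each value $T(x)$ is a product over the blocks, and each $N_{K^j}$ is monotone. This gives the following fact.

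**Proposition 2.2.1.** If $F$ is a generalized $P_0$-function, $(x,v),(y,w)\in\operatorname{gph}T$ and $x\ne y$, then for some $j$,

$$x^j\ne y^j\quad\text{and}\quad\langle x^j-y^j,v^j-w^j\rangle\ge0. \tag{2}$$

### 2.3. Weakly univalent operators and a stability estimate

A mapping $\mathbb R^n\to\mathbb R^n$ is *weakly univalent* if it is a limit of continuous injective mappings, uniformly on bounded sets. As in Tran, Pham and Huynh (2023), the boundedness of $S$ enters through the next theorem.

**Theorem 2.3.1.** (Ravindran & Gowda, 2000) Let $g$ be weakly univalent with $g^{-1}(0)$ nonempty and compact, and let $\Omega$ be the open $1$-neighborhood of $g^{-1}(0)$. There is $\delta_0>0$ such that every weakly univalent $h$ with $\sup_{\bar\Omega}\|h-g\|<\delta_0$ has a zero in $\Omega$.

**Lemma 2.3.1.** Under (A), there are $\delta,R>0$ with the following property. For every $(x,v)\in\operatorname{gph}T$ with $\|x\|>R$, there are a point $y$ with $\|y\|\le R$ and an index $j$ such that

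$$\langle x^j-y^j,v^j\rangle\ge\delta\|x^j-y^j\|>0. \tag{3}$$

*Proof.* For a continuous generalized $P_0$-function $G$, consider the normal map $G^{\rm nor}(u)=G(P_Ku)+u-P_Ku$, where $P_K$ is the projection onto $K$. Its zeros are the points $y-G(y)$ with $y$ solving $\mathrm{VI}(K,G)$. If $\varepsilon>0$ and $(G+\varepsilon I)^{\rm nor}$ takes the same value at $u$ and $u'$, then Proposition 2.2.1 for $G$ forces $P_Ku=P_Ku'$, and hence $u=u'$. So $G^{\rm nor}$ is weakly univalent.

Apply Theorem 2.3.1 to $F^{\rm nor}$. Choose $\delta>0$ with $\sqrt m\,\delta<\delta_0$, and $R>\sup_{u\in\Omega}\|P_Ku\|$. Given $(x,v)$ and $\eta>0$, put

$$G_\eta^j(y)=F^j(y)+\delta\,\frac{y^j-x^j}{\sqrt{\eta+\|y^j-x^j\|^2}}.$$

The added term is the gradient of a convex function of $y^j$, so $G_\eta$ is a generalized $P_0$-function. Hence $\mathrm{VI}(K,G_\eta)$ has a solution $y_\eta$ with $\|y_\eta\|\le R$, and $w_\eta=F(y_\eta)-G_\eta(y_\eta)\in T(y_\eta)$.

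Let $(y,w)\in\operatorname{gph}T$ be an accumulation point of $(y_\eta,w_\eta)$ as $\eta\to0$. Then $y\ne x$, and $w^j=\delta(x^j-y^j)/\|x^j-y^j\|$ whenever $x^j\ne y^j$. Now (2) gives (3). ∎

## 3. Step size conditions for the generalized $P_0$ VI problem

**The proximal point algorithm:** *Given $x_0\in\mathbb R^n$ and positive numbers $\rho_k$, let $x_k$ solve the VI on $K$ with the mapping $x\mapsto\rho_kF(x)+x-x_{k-1}$. Equivalently,*

$$v_k:=(x_{k-1}-x_k)/\rho_k\in T(x_k),\qquad k\ge1. \tag{4}$$

For a continuous generalized $P_0$-function, each $x_k$ exists and is unique (Facchinei & Pang, 2003; Tran, Pham & Huynh, 2023, Theorem 3.1). We write $t_k=\rho_1+\dots+\rho_k$ and study the property

$$\lim_{k\to\infty}\operatorname{dist}(x_k\mid S)=0. \tag{5}$$

Under (A), property (5) implies that $\{x_k\}$ is bounded and that all its accumulation points are solutions. When convenient, we translate the problem so that $0\in S$.

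We begin with a sharpening of (1), which is the tool for the next two theorems.

**Theorem 3.1.** Assume (A), let $\rho_k\to\infty$, and let $\delta$ be as in Lemma 2.3.1. Then (5) holds if and only if $\liminf_k\|x_{k-1}\|/\rho_k<\delta$.

*Proof.* Necessity follows from the boundedness of $\{x_k\}$. For sufficiency, note that if $\|x_k\|>R$, then (3) and (4) give $\|x_{k-1}^j-y^j\|\ge\|x_k^j-y^j\|+\delta\rho_k$. Therefore

$$\|x_k\|>R\ \Longrightarrow\ \|v_k^j\|\ge\delta\ \text{ and }\ \|x_k^j\|+\delta\rho_k\le\|x_{k-1}^j\|+2R\ \text{ for some }j. \tag{6}$$

By hypothesis, $\|x_{k-1}\|+2R<\delta\rho_k$ for infinitely many $k$, and then $\|x_k\|\le R$. For all large $k$ we have $\delta\rho_k>3R$, so that $\|x_{k-1}\|\le R$ implies $\|x_k\|\le R$. Thus $\{x_k\}$ is bounded and $v_k\to0$. Since $\operatorname{gph}T$ is closed, (5) follows. ∎

We say that $F$ has *polynomial growth* if $\|F(x)\|\le C(1+\|x\|)^p$ on $K$ for some $C,p>0$. This covers polynomial mappings and globally Lipschitz mappings.

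**Theorem 3.2.** Assume (A), and let $F$ have polynomial growth. If $\rho_k\to\infty$ and

$$\limsup_{k\to\infty}\frac{\ln\ln\rho_k}{k}=\infty, \tag{7}$$

then (5) holds for every $x_0$.

*Proof.* Let $0\in S$ and fix $k$. For a set $I$ of blocks, let $y_I\in K$ agree with $x_k$ on $I$ and vanish elsewhere. If $y_I\ne x_k$, then (2) gives $j\notin I$ with $x_k^j\ne0$ and $\langle x_k^j,v_k^j-F^j(y_I)\rangle\ge0$. By (4),

$$\|x_k^j\|\le\|x_{k-1}\|+\rho_kC(1+\|y_I\|)^p.$$

Start with $I=\varnothing$ and repeatedly add this index to $I$. After at most $m$ steps we reach $y_I=x_k$. Hence

$$2+\|x_k\|\le(2+\|x_{k-1}\|+\rho_k)^N,$$

where $N$ depends only on $C,p,m$.

If (5) fails, Theorem 3.1 gives $\rho_k\le2\|x_{k-1}\|/\delta$ for all large $k$. For these $k$ we obtain $\ln(2+\|x_k\|)\le N'\ln(2+\|x_{k-1}\|)$ with a constant $N'$. So $\ln(2+\|x_k\|)$ grows at most exponentially, and so does $\ln\rho_k$. This contradicts (7). ∎

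For two blocks, one of them scalar, no growth assumption is needed and geometric steps suffice.

**Theorem 3.3.** Assume (A), with $m=2$ and $n_2=1$. If $\limsup_kt_{k-1}/\rho_k<1$, then (5) holds for every $x_0$. In particular, this applies to $\rho_k=q^k$ with $q>2$.

*Proof.* Let $0\in S$, and choose $\theta<1$ with $t_{k-1}\le\theta\rho_k$ for large $k$. Then $2t_{k-1}\le t_k\le2\rho_k$ for large $k$, so $\rho_k\to\infty$. We first show that one block of $v_k$ tends to zero.

Call $k$ *inward* if $x_k^2\ne0$ and $x_k^2v_k^2\ge0$. In that case $x_{k-1}^2$ has the sign of $x_k^2$ and no smaller modulus. If all large $k$ are inward, then $\{x_k^2\}$ is bounded and $v_k^2\to0$.

Suppose instead that infinitely many indices are not inward, and let $k$ be a large one. Comparison with $(0,0)$ in (2) gives $\langle x_k^1,v_k^1\rangle\ge0$. Hence both $\|x_k^1\|$ and $\rho_k\|v_k^1\|$ are at most $\|x_{k-1}^1\|$.

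Let $k+1,\dots,l$ be inward. Then $x_k^2$ and $x_l^2$ have the same sign, $|x_k^2|\ge|x_l^2|$, and $x_k^2v_k^2<0\le x_l^2v_l^2$. So (2) fails with $j=2$ for the pairs $(x_k,v_k)$ and $(x_l,v_l)$, and therefore $\langle x_l^1-x_k^1,v_l^1-v_k^1\rangle\ge0$. Since

$$(x_l^1-x_k^1)+\rho_l(v_l^1-v_k^1)=x_{l-1}^1-x_k^1-\rho_lv_k^1,$$

we get $\|x_l^1-x_k^1\|\le\|x_{l-1}^1-x_k^1\|+\rho_l\|v_k^1\|$. Summation gives

$$\frac{\|x_l^1\|}{t_l}\le\frac{\|x_{k-1}^1\|}{t_l}\Big(1+\frac{t_l-t_k}{\rho_k}\Big)\le\frac{\|x_{k-1}^1\|}{\rho_k}\le\theta\,\frac{\|x_{k-1}^1\|}{t_{k-1}},$$

and this also holds for $l=k$. A factor $\theta$ is gained at each index that is not inward. Hence $\|x_l^1\|/t_l\to0$, and so $v_l^1\to0$.

Now suppose that $\|x_k\|>R$ for all large $k$. As one block of $v_k$ tends to zero, the index $j$ in (6) is eventually always the other block. Then $\|x_k^j\|\le\|x_{k-1}^j\|-1$ for all large $k$, which is impossible. So $\|x_k\|\le R$ infinitely often, and Theorem 3.1 applies. ∎

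We next treat the plane, where both conditions in (1) can be removed. A convex Lyapunov function decreases along implicit Euler steps of any length (see, e.g., Karafyllis & Grüne, 2008). No such function is given here, so we construct a substitute from the orbit itself.

In Lemmas 3.1–3.4 we assume (A), $m=n=2$ and $0\in S$. These assumptions are preserved when the coordinates are exchanged or reflected. For $\beta\in\{\pm e_1,\pm e_2\}$ write $x^\beta=\langle\beta,x\rangle$. Call $(x,v)\in\operatorname{gph}T$ *$\beta$-outward* if $x^\beta>0>v^\beta$. Comparison with $(0,0)$ in (2) then gives a unit vector $\alpha\perp\beta$ with $x^\alpha>0$ and $v^\alpha\ge0$. We say that the pair has *pattern* $(\alpha,\beta)$. In particular, no pair is outward in two directions.

**Lemma 3.1.** Let $(x,v)$ have pattern $(\alpha,\beta)$, and let $(y,w)\in\operatorname{gph}T$ satisfy $y^\beta\le x^\beta$.

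(a) If $(y,w)$ has pattern $(\beta,\alpha)$, then $y^\alpha<x^\alpha$.

(b) If $(y,w)$ has pattern $(\beta,-\alpha)$, then $w^\alpha\le v^\alpha$.

*Proof.* In both cases $x\ne y$. This is clear in (b). In (a), if $x=y$, the product set $T(x)$ would contain $w^\alpha\alpha+v^\beta\beta$, giving a pair that is outward in two directions.

Since $v^\beta<0\le w^\beta$, (2) must hold in the coordinate of $\alpha$. That is, $x^\alpha\ne y^\alpha$ and $(x^\alpha-y^\alpha)(v^\alpha-w^\alpha)\ge0$. The second factor is positive in (a), and the first is positive in (b). ∎

**Lemma 3.2.** Let $\Gamma\subset\operatorname{gph}T$ be nonempty and compact, and let $M_\beta=\max_{(x,v)\in\Gamma}x^\beta$. Suppose that some $M_\beta$ is positive, and that each positive $M_\beta$ is attained at a $\beta$-outward pair of $\Gamma$. Then all four $M_\beta$ are positive. Moreover, there are nondecreasing functions $g_i$ on $[-M_{-e_i},M_{e_i}]$ with $g_i(0)=0$ such that

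$$h_i(t)=\int_0^tg_i(s)\,ds,\qquad H(x)=h_1(x^1)+h_2(x^2)$$

have the following properties:

(a) $h_i(t)=0$ implies $g_i(t)=0$;

(b) $c:=\max_{(x,v)\in\Gamma}H(x)>0$;

(c) $g_1(x^1)v^1+g_2(x^2)v^2\ge0$ whenever $(x,v)\in\Gamma$ and $H(x)=c$.

*Proof.* Let $M_\beta>0$ be attained at a pair of pattern $(\alpha,\beta)$. Then $M_\alpha>0$. By Lemma 3.1(a), an $\alpha$-outward pair attaining $M_\alpha$ cannot have pattern $(\beta,\alpha)$, so it has pattern $(-\beta,\alpha)$. Let $J$ be the quarter turn taking $\alpha$ to $\beta$. Repeating the argument shows that, for each of the four directions $\beta$, the number $M_\beta$ is positive and is attained at a pair of pattern $(J^{-1}\beta,\beta)$. Call these four patterns *positive*.

For each $\beta$, with $\alpha=J^{-1}\beta$, define for $0<t\le M_\beta$

$$\gamma_\beta(t)=\sup_{s<t}\ \inf\{v^\alpha:(x,v)\in\Gamma\text{ has pattern }(\alpha,\beta),\ x^\beta\ge s\}.$$

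This function is finite, nonnegative, nondecreasing and left continuous. We claim that every $(x,v)\in\Gamma$ of positive pattern $(\alpha,\beta)$ satisfies

$$v^\alpha\ge\gamma_\beta(x^\beta),\qquad 0<-v^\beta\le\gamma_\alpha(x^\alpha). \tag{8}$$

The first inequality follows from the definition. For the last, choose $(y_r,w_r)\in\Gamma$ of pattern $(-\beta,\alpha)$ with $y_r^\alpha\ge x^\alpha-1/r$ and $-w_r^\beta\le\gamma_\alpha(x^\alpha)+1/r$. If $y_r^\alpha\ge x^\alpha$ for infinitely many $r$, Lemma 3.1(b) gives $-v^\beta\le-w_r^\beta$ for those $r$. Otherwise, an accumulation point $(y,w)\in\Gamma$ has $y^\alpha=x^\alpha$ and $y^\beta\le0<x^\beta$, and (2) gives $-v^\beta\le-w^\beta$. Either way (8) follows.

Put $g_i(t)=\gamma_{e_i}(t)$ for $t>0$, $g_i(0)=0$, and $g_i(t)=-\gamma_{-e_i}(-t)$ for $t<0$. Left continuity of the $\gamma_\beta$ gives (a), and then (8) gives (b).

For a pair of positive pattern, the expression in (c) equals $\gamma_\alpha(x^\alpha)v^\alpha+\gamma_\beta(x^\beta)v^\beta$, which is nonnegative by (8). For a pair that is outward in no direction, both of its terms are nonnegative.

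Any remaining pair $(y,w)\in\Gamma$ has pattern $(\beta,\alpha)$ with $\beta=J\alpha$. Let $(x,v)$ of pattern $(\alpha,\beta)$ attain $M_\beta$. Then $0<y^\beta\le x^\beta$, and $0<y^\alpha<x^\alpha$ by Lemma 3.1(a). By (8), $\gamma_\alpha$ is positive on a left neighborhood of $x^\alpha$. Hence $H(y)<H(x)\le c$, so such pairs do not occur in (c). ∎

**Lemma 3.3.** Let $y_0$ have nonnegative coordinates. Suppose that $(y_k,w_k)\in\operatorname{gph}T$ and $y_{k-1}=y_k+\sigma_kw_k$ with $\sigma_k>0$, for $1\le k\le N$. Then

$$\max_ky_k^1\le2y_0^1\quad\text{or}\quad\max_ky_k^2\le2y_0^2.$$

*Proof.* Suppose that both inequalities fail, and let $\Gamma$ consist of the $N$ pairs. Each positive $M_\beta$ exceeds $y_0^\beta$, so the first pair attaining it is $\beta$-outward. Thus Lemma 3.2 applies. By convexity,

$$H(y_0)\le\sum_{i=1}^2\frac{y_0^i}{M_{e_i}}\,h_i(M_{e_i})<c.$$

Let $k\ge1$ be the first index with $H(y_k)=c$. The subgradient inequality and Lemma 3.2(c) give $H(y_{k-1})\ge c$, a contradiction. ∎

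A *backward orbit* is a sequence $\{(y_k,w_k)\}_{k\le0}\subset\operatorname{gph}T$ such that $\{y_k\}$ is bounded, no $y_k$ lies in $S$, and $y_{k-1}=y_k+\sigma_kw_k$ with $\inf\sigma_k>0$.

**Lemma 3.4.** There is no backward orbit.

*Proof. Step 1: no coordinate of a backward orbit is constant.* Suppose that $y_k^2$ is constant. Then $w_k^2=0$, so $w_k^1\ne0$. Applying (2) to consecutive pairs gives $w_k^1(w_{k-1}^1-w_k^1)\ge0$. Thus all $w_k^1$ have the same sign and $|w_k^1|\ge|w_0^1|$. This makes $\{y_k^1\}$ unbounded, a contradiction.

*Step 2: the closure of $\{y_k\}$ does not meet $S$.* Otherwise, after a translation and reflections, we have $0\in S$ and $y_{k_r}\to0$, where $k_r\to-\infty$ and all $y_{k_r}$ have nonnegative coordinates. Apply Lemma 3.3 to the part of the orbit from $k_r$ to $0$. After exchanging coordinates if necessary, its second alternative holds for infinitely many $r$. Hence $y_k^2\le0$ for all $k$.

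It follows that $y_{k_r}^2=0$ and $y_{k_r}^1>0$. Reflect the second coordinate and apply Lemma 3.3 again. Its first alternative fails for large $r$, because $2y_{k_r}^1<y_{k_1}^1$. So $y_k^2\ge0$ for all $k$ as well, contrary to Step 1.

*Step 3: each coordinate of a backward orbit takes both signs.* Let $\Gamma$ be the closure of the set of pairs $(y_k,w_k)$. It is compact. By Step 2 the $w_k$ are bounded away from zero, so the $\sigma_k$ are bounded. Passing to limits, each $(x,v)\in\Gamma$ has a predecessor $(x',v')\in\Gamma$ with $x'=x+\sigma v$ and $\sigma\ge\inf\sigma_k$. Hence each pair of $\Gamma$ is the last term of a backward orbit in $\Gamma$.

Follow such an orbit backward from a pair attaining $M_\beta>0$. At any pair attaining $M_\beta$ we have $v^\beta\le0$, and if $v^\beta=0$ then the predecessor also attains $M_\beta$. By Step 1 we reach a $\beta$-outward pair attaining $M_\beta$. Some $M_\beta$ is positive, since $y_0\neq0$. So Lemma 3.2 applies to $\Gamma$, and all four $M_\beta$ are positive.

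*Step 4.* Take $H$ and $c$ from Lemma 3.2 for this $\Gamma$, and a backward orbit $\{(z_k,u_k)\}$ in $\Gamma$ with $H(z_0)=c$. Add the subgradient inequalities

$$h_i(z_{k-1}^i)\ge h_i(z_k^i)+g_i(z_k^i)(z_{k-1}^i-z_k^i),\qquad i=1,2.$$

By Lemma 3.2(c) and induction, $H(z_k)=c$ for all $k$, and all these inequalities are equalities. Thus $h_i$ is affine between $z_k^i$ and $z_{k-1}^i$. By Lemma 3.2(a), moreover, $h_i(z_k^i)=0$ implies $h_i(z_{k-1}^i)=0$.

By Step 3, applied to the new orbit, one of the intervals between $z_k^i$ and $z_{k-1}^i$ contains $0$. On it $h_i$ is affine and nonnegative, with $h_i(0)=0$, so $h_i$ vanishes at an endpoint. Therefore $h_i(z_k^i)=0$ for all sufficiently negative $k$ and both $i$. This contradicts $c>0$. ∎

**Theorem 3.4.** Assume (A), with $n=2$. If $\inf_k\rho_k>0$, then (5) holds for every $x_0$.

*Proof.* The monotone case $m=1$ is due to Rockafellar (1976). Let $m=2$ and $0\in S$.

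We first prove that $\{x_k\}$ is bounded. By symmetry it suffices to exclude $\sup x_k^1=\infty$. Suppose that this holds, and call $l$ a *record* if $x_l^1>\max\{0,x_0^1,\dots,x_{l-1}^1\}$. At a record, $(x_l,v_l)$ is $e_1$-outward. After a reflection, infinitely many records have pattern $(e_2,e_1)$. Lemma 3.3, started at one of them, shows that $x_k^2\le B$ for some $B>0$ and all $k$.

Choose $C>0$ with $|F^1(0,s)|\le C$ for $0\le s\le B$. Consider an index $k\ge1$ with $x_k^1>R$, $x_k^2>0$ and $v_k^2\ge0$. Comparison with the point $(0,x_k^2)\in K$ in (2) gives $v_k^1\ge F^1(0,x_k^2)\ge-C$. If $v_k^1<0$, then (3) can hold only with $j=2$, so $v_k^2\ge\delta$. Whatever the sign of $v_k^1$, we obtain

$$x_k^1-x_{k-1}^1\le(C/\delta)(x_{k-1}^2-x_k^2). \tag{9}$$

Let $l$ be a record of pattern $(e_2,e_1)$. Let $N\ge0$ be least such that $x_k^2>0$ and $v_k^2\ge0$ for all $N<k\le l$. Then $N<l$ and $B\ge x_N^2\ge\dots\ge x_l^2>0$. If $N\ge1$, the pair $(x_N,v_N)$ is $e_2$-outward. Its pattern cannot be $(e_1,e_2)$, since Lemma 3.1(a) would then give $x_l^1<x_N^1$. So $x_N^1<0$.

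In all cases $x_N^1\le R':=\max\{R,x_0^1\}$. Sum (9) from the last index in $[N,l]$ at which the first coordinate is at most $R'$. This gives $x_l^1\le R'+CB/\delta$, which is impossible for infinitely many records. Hence $\{x_k\}$ is bounded.

Now let $y_0\notin S$ be an accumulation point. Along a subsequence, $x_k\to y_0$, $x_{k-1}\to y_{-1}$, $v_k\to w_0\in T(y_0)$ and $\rho_k\to\sigma_0\in[\inf\rho_k,\infty]$. Since $w_0\ne0$, the number $\sigma_0$ is finite and $y_{-1}=y_0+\sigma_0w_0$. Also $y_{-1}\notin S$, because $(y_0,w_0)$ and $(y_{-1},0)$ would violate (2). Repeating the argument with $y_{-1}$, and so on, produces a backward orbit, contrary to Lemma 3.4. This proves (5). ∎

**Remark 3.1.** The boundedness of $S$ is still needed in Theorem 3.4, as the planar Example 1 of Tran, Pham and Huynh (2023) shows.

We now turn to the limits of these theorems. The method is to prescribe an unbounded orbit and then interpolate it. For two blocks we use the following lemma.

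**Lemma 3.5.** Let $m=2$ and $K=\mathbb R^n$. Let pairs $(x_k,v_k)$ and indices $j(k)\in\{1,2\}$ be given for $k\ge1$, and put $p_k=x_k^{j(k)}$ and $w_k=v_k^{j(k)}$. Assume that

(i) $\langle p_k,w_k\rangle>4(\|p_k\|+\|w_k\|)$ for all $k$;

(ii) $\langle p_k-x_l^{j(k)},w_k-v_l^{j(k)}\rangle>4\|w_k-v_l^{j(k)}\|$ whenever $l<k$;

(iii) if $n_j\ge2$, the set $\{p_k:j(k)=j\}$ lies in no half-space of $\mathbb R^{n_j}$.

Then there is a $C^\infty$ generalized $P_0$-function $F$ with $F^{-1}(0)=\{0\}$ and $F(x_k)=v_k$ for all $k$.

*Proof.* By (i) and (ii), $\|p_k\|>4$ and $\|p_k-x_l^{j(k)}\|>4$ for $l<k$. Write $B(p,r)$ for a closed ball. For each $j$, and for $l=0$ or $j(l)\ne j$, define a partial mapping on $\mathbb R^{n_j}$ as follows:

- it equals $w_k$ on $B(p_k,2)$, for all $k>l$ with $j(k)=j$;
- it is the identity on $B(0,2)$ if $l=0$, and it equals $v_l^j$ on $B(x_l^j,2)$ if $l\ge1$.

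This mapping is monotone. For the constant pieces this follows from (ii). For $y\in B(p_k,2)$ and $y'\in B(0,2)$, condition (i) gives

$$\langle y-y',w_k-y'\rangle\ge\langle p_k,w_k\rangle-2\|p_k\|-4\|w_k\|-8>0.$$

The mapping extends to a locally bounded, measurable, monotone mapping on $\mathbb R^{n_j}$. For $n_j=1$, interpolate linearly between the intervals and extend by constants. For $n_j\ge2$, take the least norm selection of a maximal monotone extension. Here we use that a maximal monotone operator whose domain lies in no half-space is everywhere defined and locally bounded (Rockafellar & Wets, 1998, Chapter 12), and that (iii) survives the removal of finitely many points.

Convolve with a nonnegative even mollifier supported in the unit ball. This gives a smooth monotone mapping $M_l^j$ with the prescribed values on the concentric balls of radius $1$. In each block, let $\varphi$ be a smooth function with $0\le\varphi\le1$, $\varphi(0)=1$ and support in the open unit ball. Put

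$$F^j(x)=M_0^j(x^j)+\sum_{l:\,j(l)\ne j}\varphi\big(x^{j(l)}-p_l\big)\big(M_l^j(x^j)-M_0^j(x^j)\big).$$

Locally at most one summand is nonzero. So $F$ is smooth and $F^j$ is monotone in $x^j$. We also have

$$M_l^{j(k)}=M_0^{j(k)}=w_k\ \text{ on }B(p_k,1)\qquad\text{if }l<k\text{ and }j(l)\ne j(k). \tag{10}$$

In $F^{j(k)}(x_k)$, the summands with $l<k$ vanish by (10), and those with $l>k$ vanish because $\|p_l-x_k^{j(l)}\|>4$. In the other block, the summand with $l=k$ has weight $1$. Hence $F(x_k)=v_k$. Also, $F(x)=x$ near the origin.

The two off-diagonal blocks of $F'(x)$ could both be nonzero only if $x^1\in B(p_k,1)$ and $x^2\in B(p_l,1)$ for some $k,l$ with $j(k)=1$ and $j(l)=2$. But then one of them vanishes by (10), according as $k>l$ or $l>k$. So $F'(x)$ is block triangular at every point, with positive semidefinite diagonal blocks.

Let $d=x-y\ne0$. If one block of $d$ vanishes, the generalized $P_0$ inequality follows from monotonicity in the other block. Otherwise consider the mapping on $\mathbb R^2$ with components

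$$(s_1,s_2)\mapsto\langle d^j,F^j(y^1+s_1d^1,y^2+s_2d^2)\rangle,\qquad j=1,2.$$

All principal minors of its Jacobian are nonnegative everywhere, so it is a $P_0$-function (Moré & Rheinboldt, 1973; see also Gale & Nikaido, 1965). Comparing $(1,1)$ with $(0,0)$ gives the required inequality.

Finally, if $F(y)=0$ with $y\ne0$, then the points $y$ and $\varepsilon y$ would violate that inequality for small $\varepsilon>0$. ∎

**Theorem 3.5.** Fix a partition and a sequence with $\rho_*:=\inf\rho_k>0$. Suppose that one of the following holds:

(a) $m\ge3$;

(b) $m=2$ and $n_1,n_2\ge2$;

(c) $m=2$, $n\ge3$ and $\rho_{k+1}/\rho_k\to1$.

Then there are a $C^\infty$ generalized $P_0$-function $F$ with respect to $K=\mathbb R^n$ and a point $x_0$ such that $S=\{0\}$ and $\{x_k\}$ is unbounded. In case (a), if $\rho_k\le\exp(c^k)$ for some $c>1$ and all $k$, then $F$ can be chosen with polynomial growth.

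*Proof.* We may add coordinates on which $F$ acts as the identity, either to existing blocks or as new blocks. This preserves all the stated properties. So it suffices to treat the partitions $(1,1,1)$, $(2,2)$ and $(2,1)$. In each case we choose points $x_k$, put $v_k=(x_{k-1}-x_k)/\rho_k$, and find $F$ with $F(x_k)=v_k$. By uniqueness, the $x_k$ are then the iterates.

**(a)** Index the three coordinates modulo $3$. Choose $N_k\ge10$, for $k\ge-2$, such that $N_{k+1}\ge N_k^2$ and $1/N_k\le\rho_l\le N_k$ for $1\le l\le k+2$. For $i\equiv k$ put

$$x_k^i=(-1)^kN_k^5,\quad x_{k+1}^i=(-1)^k(N_k^5+2N_k^2),\quad x_{k+2}^i=(-1)^k(N_k^5+N_k^2).$$

This defines an unbounded sequence $\{x_k\}_{k\ge0}$. For $i\equiv k$, the values $x_l^i$ and $v_l^i$ with $l<k$ have modulus at most $4N_{k-3}^6\le N_k/10$. Moreover, whenever the subscript of $v$ is positive,

$$(-1)^kv_k^i\le1-N_k^4,\qquad-2N_k^3\le(-1)^kv_{k+1}^i<0,\qquad(-1)^kv_{k+2}^i\ge N_k. \tag{11}$$

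Fix $i$. Put $\xi_k=(x_k^i,x_k^{i-1})$ and $c_k=v_k^i-\tanh x_k^i$ for $k\ge1$, and put $\xi_0=0$, $c_0=0$. We claim that for $l<k$ both coordinates of $\xi_k-\xi_l$ exceed $4$ in modulus, and that if they have the same sign, then $c_k-c_l$ has that sign too.

To check this, read $(x_l,v_l)$ as $(0,0)$ when $l=0$. All coordinates of $(-1)^k(x_k-x_l)$ have modulus at least $100$. Coordinate $k$ is positive and coordinate $k-1$ is negative. Coordinate $k-2$ is negative if $l=k-1\ge1$, and positive otherwise. Equal signs therefore occur in just two cases.

- If $i\equiv k-1$ and $l=k-1\ge1$, then (11) gives $(-1)^{k-1}(v_k^i-v_l^i)\ge N_{k-1}^4-2N_{k-1}^3-1>2$.
- If $i\equiv k-2$, and $l\le k-2$ or $l=0$, then $(-1)^k(v_k^i-v_l^i)\ge\frac9{10}N_{k-2}>2$.

Since $|\tanh|<1$, the claim follows.

Using the componentwise order on $\mathbb R^2$, define

$$g(\xi)=\max\big(\{0\}\cup\{c_k:\xi_k\le\xi+(2,2)\}\big)+\min\big(\{0\}\cup\{c_k:\xi_k\ge\xi-(2,2)\}\big).$$

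By the claim with $l=0$, a point $\xi_k$ with $c_k>0$ has a positive coordinate, and one with $c_k<0$ has a negative coordinate. So only indices with $N_{k-2}^5\le\|\xi\|+2$ contribute, and $g$ is locally bounded. It is nondecreasing in each variable, and by the claim it equals $c_l$ on $B(\xi_l,1)$. Mollification gives a smooth $G^i$, nondecreasing in each variable, with $G^i(\xi_l)=c_l$. Set

$$F^i(x)=\tanh x^i+G^i(x^i,x^{i-1}).$$

Then $F(0)=0$ and $F(x_k)=v_k$ for $k\geq1$. Signs cannot alternate around a cycle of length three. Hence every $d=x-y\ne0$ has an index $i$ with $d^i\ne0$ and $d^id^{i-1}\ge0$, and for this index $d^i(F^i(x)-F^i(y))>0$. Thus $F$ is a $P_0$-function and $S=\{0\}$.

If $\rho_k\le\exp(c^k)$, take $N_k=10^{b^{k+3}}$ with $b$ large. Then $|c_k|\le4N_k^6+1=4N_{k-2}^{6b^2}+1$. By the bound on the contributing indices, $g$ and $F$ have polynomial growth.

**(b)** Let $a=(2,1)$, $b=(1,4)$ and $e=(1,0)$, so that

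$$\langle b,e\rangle=\langle a-b,e\rangle=\langle b-a,a\rangle=1.$$

Put $x_0^2=0$. At stage $r=0,1,\dots$, let $j=1$ if $r$ is even and $j=2$ if $r$ is odd. Use coordinates in block $j$ rotated through the angle $r\pi/4$, and set

$$x_{2r-1}^j=\lambda a,\quad x_{2r}^j=\lambda b,\quad x_{2r+1}^j=x_{2r}^j-2\mu\rho_{2r+1}e,\quad x_{2r+2}^j=x_{2r+1}^j-\mu\rho_{2r+2}e.$$

The subscript $-1$ is ignored. Let $j(2r+1)=j(2r+2)=j$, so that $w_{2r+1}=2\mu e$ and $w_{2r+2}=\mu e$.

First choose $\mu$ so that $\mu>\|b\|(4+\|v_l^j\|)$ for $1\le l\le2r-2$, $\mu>4\|b\|$, and $\mu\rho_*>4\sqrt{10}$. Now let $\lambda\to\infty$. For $k\in\{2r+1,2r+2\}$ we have $p_k=\lambda b+O(1)$, so condition (i) of Lemma 3.5 holds for large $\lambda$. The two sides of (ii) are as follows, where $\tau=\|p_k-\lambda b\|\ge2\mu\rho_*$ does not depend on $\lambda$.

| Index | Left side | Right side |
|---|---|---|
| $l\le2r-2$ | $\lambda\langle b,w_k-v_l^j\rangle+O(1)$ | $O(1)$ |
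| $l=2r-1$ | $\lambda^2/\rho_l+O(\lambda)$ | $O(\lambda)$ |
| $l=2r$ | $\tau\lambda/\rho_l+O(1)$ | $4\sqrt{10}\,\lambda/\rho_l+O(1)$ |
| $l=2r+1<k$ | $\rho_k\mu^2$ | $4\mu$ |

Hence (ii) holds for large $\lambda$. Take also $\lambda\ge r(1+\tau)$ for both values of $k$. Then the points $p_k$ of each block tend to infinity along four directions that differ by quarter turns, which gives (iii). Lemma 3.5 provides $F$.

**(c)** Let $Q$ be the counterclockwise quarter turn and $e=(1,0)$. We construct times $1=k_0<k_1<\cdots$ and numbers $\lambda_r\to\infty$ such that

$$x_{k_r}^1=\lambda_rQ^r(1,1),\qquad v_{k_r}^1=\mu_rQ^re,\qquad\mu_r=\lambda_r/\rho_{k_r},$$

with $\lambda_r,\mu_r>12$ and $\mu_r\rho_*>8$. We put $j(k_r)=1$, and $j(l)=2$ at all other times. Lemma 3.5 will be applied to the pairs listed in the order

$$k_0+1,\dots,k_1-1,\ k_0,\quad k_1+1,\dots,k_2-1,\ k_1,\quad\dots$$

For block 1, conditions (i) and (iii) then hold. Condition (ii) must be checked between $k_r$ and all other times less than $k_{r+1}$.

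Start with a large $\lambda_0$, which also determines $x_0^1$. Given the first block up to time $k_r$, take a large $\kappa=k_{r+1}$ and put

$$x_l^1=x_{k_r}^1-\tfrac12\mu_r(t_l-t_{k_r})Q^re\quad(k_r<l\le\kappa-3),\qquad\lambda_{r+1}=\tfrac1{20}\mu_r(t_{\kappa-3}-t_{k_r}).$$

Let $x_{\kappa-2}^1,x_{\kappa-1}^1,x_\kappa^1$ be the images of $(4,4),(2,1),(1,1)$ under $\lambda_{r+1}Q^{r+1}$. Condition (ii) between $k_r$ and $l\in(k_r,\kappa-3]$ reads $\frac12\mu_r(t_l-t_{k_r})>4$, which is true.

As $\kappa\to\infty$, we have $\lambda_{r+1}\to\infty$. Also $\mu_{r+1}\to\infty$, because $\rho_{k+1}/\rho_k\to1$. Normalize the pairs $(x_l^1,v_l^1)$ by applying $Q^{-r-1}$ and dividing the two entries by $\lambda_{r+1}$ and $\mu_{r+1}$, respectively. The pairs with $l\le k_r$ tend to $(0,0)$. Those with $l\le\kappa-3$ approach, uniformly, the set $E=\{((0,s),0):0\le s\le10\}$. The last three tend to

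$$A_1=((4,4),(-4,6)),\qquad A_2=((2,1),(2,3)),\qquad A_3=((1,1),(1,0)).$$

The product $\langle x-y,v-w\rangle$ of $A_3$ with a point of $E$, with $A_1$, and with $A_2$ equals $1$, $3$, and $1$, respectively. The products of $(0,0)$ with $A_1$ and $A_2$ equal $8$ and $7$.

For the corresponding times, the left side of (ii) is therefore at least $\frac12\lambda_{r+1}\mu_{r+1}$ when $\kappa$ is large, while the right side is $O(\mu_{r+1})$. So for large $\kappa$, (ii) holds between $\kappa$ and all earlier times, and between $k_r$ and the times $\kappa-2$ and $\kappa-1$. This completes the first block.

The scalar block is also built by induction on $r$. Choose $v_l^2$, for $k_r<l<k_{r+1}$, strictly decreasing in $l$ and larger than $8$, than $4/\rho_*$, and than all $|v_s^2|$ with $1\le s<k_r$. Then take $x_{k_r}^2$ so large that the resulting $x_l^2$, for $k_r\le l<k_{r+1}$, exceed $8$ and all $|x_s^2|+4$ with $1\le s<k_r$. Put $x_0^2=x_1^2$.

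For scalars, (i) holds when both entries exceed $8$. Condition (ii) says that the two differences have the same strict sign and that the first exceeds $4$ in modulus. Both hold by construction, and Lemma 3.5 provides $F$. ∎

The next example shows that (5) cannot be improved to convergence of $\{x_k\}$, however the steps are selected.

**Example 1.** Let $f:\mathbb R\to\mathbb R$ be smooth, odd and nondecreasing, with $f^{-1}(0)=[-1,1]$. Take $K=\mathbb R\times\mathbb R$ and

$$F(x)=\big(f(x^2),-f(x^1)\big).$$

For $d=x-y\ne0$, the $P_0$ inequality holds in the first coordinate if $d^1d^2>0$ or $d^2=0$, and in the second coordinate otherwise. Here $S=[-1,1]^2$, so (A) holds.

Let $x_0\notin S$, and let the $\rho_k$ be arbitrary positive numbers. No iterate lies in $S$, since $F(x_k)=0$ implies $x_{k-1}=x_k$.

Suppose that $x_k\to z\in S$. As $F$ commutes with quarter turns, we may assume $z\in[0,1]^2$. For large $k$, both coordinates of $x_k$ exceed $-1$, so $x_k^2-x_{k-1}^2=\rho_kf(x_k^1)\ge0$. Hence $-1<x_k^2\le z^2\le1$, and $f(x_k^2)=0$. The first coordinate is then eventually constant and equal to $z^1$. This gives $x_k\in S$, a contradiction.

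Adding coordinates as in Theorem 3.5 extends the example to every partition with $m\ge2$.

Call a sequence $\{\rho_k\}$ *admissible* for a class of problems if (5) holds for every problem of the class satisfying (A) and every $x_0$. Combining Theorems 3.2–3.5 with the monotone case (Rockafellar, 1976) gives two characterizations.

**Corollary 3.1.** Consider all problems with a given partition.

(a) Every sequence with $\rho_k\to\infty$ is admissible if and only if $m=1$ or $n=2$. In these cases every sequence with $\inf\rho_k>0$ is admissible.

(b) An admissible sequence with $\inf\rho_k>0$ exists if and only if $m=1$, or $m=2$ and $\min\{n_1,n_2\}=1$.

**Corollary 3.2.** Fix a partition with $m\ge3$. A sequence with $\rho_k\to\infty$ is admissible for the problems of polynomial growth if and only if it satisfies (7).

## 4. Conclusion

For continuous generalized $P_0$ problems with nonempty bounded solution sets, we have found the partitions for which (1) can be replaced by prescribed steps bounded away from zero. For mappings of polynomial growth with at least three blocks, we have found the exact condition on steps tending to infinity. Together with Example 1, these results answer both questions of Tran, Pham and Huynh (2023). Two further questions are not settled here.

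(Q1) For the partition $(n_1,1)$ with $n_1\ge2$, for which $q\in(1,2]$ is $\rho_k=q^k$ admissible?

(Q2) Which sequences with $\liminf\rho_k=0$ are admissible in the plane?
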